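# Zeroth-Order Convex Optimization in High Dimensions: Volume in Place of Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

Random search needs about $1/p$ function evaluations to reach the best $p$-fraction of a domain. We show that for a convex objective, $\mathrm{poly}(\log(1/p),\log d,\log(1/\varepsilon))$ evaluations reach this level to within $\varepsilon$. The result holds on every convex body in $\mathbb R^d$, with the fraction measured by any log-concave distribution. With $T$ noisy evaluations, the regret against the same level is $\mathrm{poly}(\log(1/p),\log d,\log T)\,T^{-1/2}$. Neither sparsity nor smoothness is assumed.

The algorithm minimizes over the affine hull of a few random points. Its analysis rests on a geometric theorem: the affine hull of $\log^2(1/p)\cdot\mathrm{polylog}(d)$ samples from a log-concave distribution is likely to meet any given convex set of measure $p$. We also prove a converse. On the cube, every sign-invariant assumption that permits polylogarithmic dependence on $d$ implies a volume condition of this kind.

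## 1 INTRODUCTION

Let $f$ be an unknown convex function on a known convex body $\mathcal X\subset\mathbb R^d$. A zeroth-order algorithm tries to minimize $f$ by choosing points $x_1,\ldots,x_T\in\mathcal X$ in sequence and observing
$$y_t=f(x_t)+\xi_t,\tag{1}$$
where $\xi_t$ is centered noise. This models experiments, simulations and tuning problems in which derivatives are unavailable.

Error of order $\mathrm{poly}(d)\,T^{-1/2}$ is achievable [2–5], and the polynomial in $d$ is unavoidable in the worst case [6, 7]. These bounds say nothing when $d$ exceeds $T$. Wang, Du, Balakrishnan and Singh [1] showed that the dependence on $d$ becomes logarithmic if the gradients of $f$ are sparse. Their rates are $T^{-1/4}$ and, with a smooth Hessian, $T^{-1/3}$. They asked how far exact sparsity can be weakened, and when a rate of $\mathrm{polylog}(d)\,T^{-1/2}$ is possible.

We approach both questions through one consequence of sparsity. If $f$ depends on $s$ coordinates of a cube, its $\varepsilon$-minimizers fill at least a fraction $p=\varepsilon^s$ of the cube, whatever the value of $d$. A large set of good points carries no information about preferred coordinates, and the obvious way to exploit it costs $1/p$ queries. Our main result is that convexity reduces this cost exponentially, in every geometry. There are three parts.

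- **Geometry.** The affine hull of a polylogarithmic number of samples from a log-concave distribution is likely to meet a given convex set of measure $p$. For $\log(1/p)\le\sqrt d$ we identify the required number of samples for every distribution, up to powers of $\log d$ (Theorem 1).
- **Optimization.** Consequently, the dimension in existing guarantees for exact, stochastic and adversarial feedback can be replaced by $\log^2(1/p)\,\mathrm{polylog}(d)$. On the cube, $\log(1/p)\,\mathrm{polylog}(d)$ suffices (Theorem 2).
- **Necessity.** Some power of $\log(1/p)$ is needed for every distribution (Theorem 3). On the cube, a volume condition characterizes the sign-invariant classes that admit polylogarithmic dependence on $d$ (Theorem 4).

### 1.1 Related work

Later work on high-dimensional zeroth-order optimization has relaxed sparsity to compressible gradients [10] or to a decaying Hessian spectrum [11]. Functions of a few unknown coordinates were treated by random partitions in [12]. These papers constrain the objective throughout the region searched. We need only one sublevel set to be large.

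The idealized method of pure adaptive search [17] reaches the best $p$-fraction in about $\log(1/p)$ rounds, by sampling from successive sublevel sets. Center-of-gravity methods do the same with gradient cuts [18]. Standard implementations of a single round use $\mathrm{poly}(d)$ function values. Quantile benchmarks are also familiar in online learning with full information [19]. To our knowledge, no earlier zeroth-order guarantee on general convex bodies is polylogarithmic in both $1/p$ and $d$.

The closest algorithms use random embeddings. They were proposed in [13] for functions that vary only along a low-dimensional subspace. The chance that a Gaussian subspace meets a sublevel set was studied through conic integral geometry in [14], and through Gordon's escape theorem [16] in [15]. Those tools depend on rotation invariance. Our contribution is a bound in terms of measure alone, for every log-concave distribution.

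The proof uses two recent theorems of convex geometry: the solution of the slicing problem [20], and the comparison of log-concave and Gaussian averages [21–23]. The step that corrects an approximate solution with fresh batches of samples follows Gross's golfing scheme [24].

## 2 PROBLEM SETUP

### 2.1 Additional notation

The letters $C,c$ denote positive universal constants that may change between occurrences. We take $d\ge2$ and put $\ell=\log(2d)$. The notation $\widetilde O$ hides fixed powers of the logarithms of $d,T,1/\varepsilon$ and $1/\delta$, where $\delta\le1/2$ is a failure probability.

We write $|x|$ for the Euclidean norm, $\|Z\|_{L_q}=(\mathbb E|Z|^q)^{1/q}$, and $G$ for a standard Gaussian vector. A distribution is *log-concave* if it has a log-concave density. It is *isotropic* if it has mean zero and identity covariance.

### 2.2 Assumptions and evaluation measures

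- **A1** (*Convex objective*). The function $f:\mathcal X\to[0,1]$ is convex and continuous.
- **A2** (*Reference distribution*). The algorithm can sample from a log-concave distribution $\pi$ on $\mathcal X$, for example the uniform one.
- **A3** (*Noise*). Given the past and $x_t$, the variable $\xi_t$ is centered and sub-Gaussian with parameter $\sigma^2\le1$.

For $m\ge2$, which stands for $\log(1/p)$, define the quantile
$$Q_m(f)=\inf\{t:\pi(f\le t)\ge e^{-m}\}.$$
By right-continuity, $\pi(f\le Q_m(f))\ge e^{-m}$. Let $f^*=\min f$.

*Evaluation measures.* An algorithm with output $x_{T+1}$ has

- simple regret $R^{\mathsf S}_m(T)=f(x_{T+1})-Q_m(f)$;
- cumulative regret $R^{\mathsf C}_m(T)=\frac1T\sum_{t=1}^Tf(x_t)-Q_m(f)$.

If the $\varepsilon$-minimizers have measure at least $e^{-m}$, these differ from the usual regrets against $f^*$ by at most $\varepsilon$.

The distribution enters our bounds through one affine invariant. For $X\sim\pi$, let
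$$D_\pi(m)=\sup_{\theta\ne0}\frac{\|\langle X-\mathbb EX,\theta\rangle\|_{L_m}^2}{\operatorname{Var}\langle X,\theta\rangle}.$$
As checked in the appendix, every log-concave distribution satisfies
$$c\min\{m,d\}\le D_\pi(m)\le Cm^2.\tag{2}$$
If all standardized one-dimensional marginals are sub-Gaussian with a universal constant, then $D_\pi(m)\le Cm$. This covers Gaussians and the uniform distributions on cubes and Euclidean balls.

## 3 HITTING A LARGE CONVEX SET

A convex set of measure $e^{-m}$ can be exponentially thin in some directions. The next lemma shows that there are only about $m$ such directions. In all remaining directions at once, the set has room for Gaussian noise of size $c/\log d$ per coordinate.

**Lemma 1.** *Let $\pi$ be isotropic and log-concave, and let $A$ be an open convex set with $\pi(A)\ge e^{-m}$. There are a subspace $U$ with $1\le\dim U\le m+2$, a point $z\in U$, and a seminorm $N$ vanishing on $U$, such that*
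$$|z|\le e\sqrt{D_\pi(m)},\qquad \mathbb E N(G)\le C\ell,$$
$$\{x:Px=z,\ N(x)<1\}\subseteq A,$$
*where $P$ is the orthogonal projection onto $U$.*

To land in $A$, a combination of samples must therefore satisfy at most $m+2$ linear equations and have small seminorm. This leads to our main theorem.

**Theorem 1.** *Let $\pi$ be log-concave on $\mathbb R^d$, let $m\ge2$, and let $X_1,\ldots,X_n$ be independent samples from $\pi$.*

*(a) Let $A$ be any convex set with $\pi(A)\ge e^{-m}$. If*
$$n\ge C\,D_\pi(m)\,\ell^7\log(1/\delta),\tag{3}$$
*then $\operatorname{aff}(X_1,\ldots,X_n)$ meets $A$ with probability at least $1-\delta$.*

*(b) If $C\le m\le\sqrt d$, there is a convex set $A$ with $\pi(A)\ge e^{-m}$ that the affine hull misses with probability at least $1/2$ whenever $n\le c\,D_\pi(m)$.*

All proofs are in the appendix.

**Remark 1.** Negative weights are essential. The convex hull meets a half-space only if one of the samples does, and that can take order $e^m$ samples.

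**Remark 2.** Log-concavity cannot be dropped. Under the uniform distribution on $e_1,\ldots,e_d$, the set $\{e_1\}$ has $m=\log d$. The affine hull contains $e_1$ only after $e_1$ has been drawn.

**Remark 3.** Some dependence on $d$ is needed in (3). Let $\pi$ be uniform on $[-1,1]^d$, and let $A$ consist of the points of the cube whose first $k$ coordinates are at least $1/2$. Then $\pi(A)=4^{-k}$. If $n\le c\log d$, then with high probability every sign pattern $s\in\{\pm1\}^n$ has a coordinate $i$ with $s_jX_{j,i}\ge1/2$ for all $j$. Any point $\sum_jw_jX_j$ of the cube then has $\sum_j|w_j|\le2$. Such a point can lie in $A$ only if the first $k$ coordinates of some sample have average at least $1/4$ in absolute value. This has probability at most $2ne^{-k/32}$.

## 4 AFFINE HULL SEARCH

> **Algorithm 1: Affine hull search**
>
> **Input:** distribution $\pi$, sample size $n$, query budget $T$.
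>
> 1. Draw $X_1,\ldots,X_n$ independently from $\pi$.
> 2. Form the section $S=\mathcal X\cap\operatorname{aff}(X_1,\ldots,X_n)$.
> 3. Run a low-dimensional zeroth-order routine on $f|_S$.
>
> **Output:** the point returned by the routine. With noise, return the average of its queries.

Every query is feasible. The algorithm never estimates the objects in Lemma 1, and it does not need the covariance of $\pi$.

### 4.1 Low-dimensional routines

We use two known results for convex functions with values in $[0,1]$ on a known convex body of dimension $n$.

**(L1)** With exact values, $\widetilde O(n^2)$ queries produce an $\varepsilon$-minimizer with probability at least $1-\delta$ [8, 9].

**(L2)** For any sequence of $T$ such functions, observed with noise as in (A3), the total regret against the best fixed point can be made $\widetilde O(n^\gamma\sqrt T)$ with probability at least $1-\delta$. One may take $\gamma=7/2$ by [4], and $\gamma=3/2$ by the recent work [5].

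### 4.2 Rates of convergence

**Theorem 2.** *Assume (A1) through (A3), and run Algorithm 1 with the smallest $n$ allowed by (3). Each of the following holds with probability at least $1-2\delta$.*

*(a) With exact values and routine (L1), $\widetilde O(D_\pi(m)^2)$ queries give a point of value at most $Q_m(f)+\varepsilon$.*

*(b) With noisy values and routine (L2),*
$$R^{\mathsf S}_m(T)\le R^{\mathsf C}_m(T)\le\widetilde O\!\left(\frac{D_\pi(m)^\gamma}{\sqrt T}\right).$$

*(c) If the objective at time $t$ is $f_t$, where $f_1,\ldots,f_T$ satisfy (A1) and are fixed in advance, the same bound holds for*
$$\frac1T\sum_{t=1}^Tf_t(x_t)-Q_m\Big(\frac1T\sum_{t=1}^Tf_t\Big).$$

With $\gamma=3/2$, the regret is $\widetilde O(m^3/\sqrt T)$ for every log-concave distribution and $\widetilde O(m^{3/2}/\sqrt T)$ for sub-Gaussian ones. The latter is the bound of [5] with $d$ replaced by $m$.

**Remark 4.** Without structure, $Q_m(f)$ may be far above $f^*$ when $m\ll d$, as the lower bounds of [6, 7] require. For uniform $\pi$, the choice $m=d\log T$ always gives $Q_m(f)\le f^*+1/T$. The section is then all of $\mathcal X$, and the classical guarantee applies.

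**Example 1.** Let $\pi$ be uniform on a cube, and suppose $f$ depends on $s$ coordinates. Shrink the cube by a factor $1/T$ toward a minimizer in those coordinates only. The resulting box has measure $T^{-s}$, and by convexity $f\le f^*+1/T$ on it. Theorem 2 gives regret $\widetilde O(s^\gamma/\sqrt T)$ against the true minimum.

This covers the strongly sparse setting of [1]. For a differentiable convex function on $\mathbb R^d$, the range of the gradient has convex closure. A convex subset of a finite union of coordinate subspaces lies in one of them, so sparse gradients force a fixed support.

Random partitions [12] would also handle this special case, but the volume argument asks much less. The same rate holds for $\max\{f,h\}$, where $h$ is any function satisfying (A1) with $h\le f^*+1/T$ on half of the box. Such a function may depend on every coordinate and have dense gradients.

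### 4.3 Rates without knowledge of the volume

For simple regret, $m$ need not be known. The resulting guarantee compares the output with every distribution $\rho$ on $\mathcal X$.

**Corollary 1.** *Under (A1) through (A3), there is an algorithm using $T$ queries such that, with probability at least $1-3\delta$,*
$$f(x_{T+1})\le\inf_\rho\left\{\mathbb E_\rho f+\widetilde O\!\left(\frac{(1+\mathrm{KL}(\rho\,\|\,\pi))^{2\gamma}}{\sqrt T}\right)\right\}.$$
*If $D_\pi(m)\le Cm$ for all $m$, the exponent $2\gamma$ can be replaced by $\gamma$.*

## 5 NECESSITY OF VOLUME

In this section the noise is independent $\mathcal N(0,\sigma^2)$ with $\sigma>0$. We first show that, for every reference distribution, the rate $T^{-1/2}$ and a polynomial dependence on $m$ are unavoidable.

**Theorem 3.** *Let $\pi$ be any log-concave distribution on $\mathcal X$, and let $C\le m\le d$. Let $\varepsilon\le c/\Delta$, where $\Delta$ is the diameter of $\mathcal X$ in coordinates that make $\pi$ isotropic. If an algorithm has $R^{\mathsf S}_m(T)\le\varepsilon$ with probability at least $1/2$ for every $f$ satisfying (A1), then*
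$$T\ge c\,m\sigma^2/\varepsilon^2.$$

Next we ask whether some other kind of structure could remove the dimension. Take $\mathcal X=[-1,1]^d$. A bound on $\|\nabla f\|_1$, the weak sparsity condition proposed in [1], gives (A1) after shifting and rescaling $f$. That condition and the other assumptions of [1] are invariant under the reflections
$$f^s(x)=f(s_1x_1,\ldots,s_dx_d),\qquad s\in\{\pm1\}^d.$$
For $0<\varepsilon\le1/2$, let $\pi_\varepsilon$ be $\mathcal N(0,\tau^2I)$ conditioned on the cube, where $\tau^2=\varepsilon^2/(2\log(4d))$.

**Theorem 4.** *Let $f$ satisfy (A1) on the cube. Suppose some algorithm with $T$ queries has expected error at most $\varepsilon$, relative to $f^*$, on every reflection $f^s$. Then*
$$\pi_\varepsilon(f\le f^*+2\varepsilon)\ge\frac12\exp\left(-\frac{T\log(1+\sigma^{-2})\log(4d)}{\varepsilon^2}\right).$$

The algorithm in this theorem may know everything about the objective except the signs. Combining Theorems 2 and 4 gives a characterization.

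**Corollary 2.** *Let $\sigma=1$. For each $d$, let $\mathcal F_d$ be a class of functions on the cube that satisfy (A1), closed under reflections. The following are equivalent, with each bound required for all $d$, $\varepsilon$ and $f\in\mathcal F_d$.*

1. *Some algorithm attains expected error $O(\varepsilon)$ with $\mathrm{poly}(\log d,1/\varepsilon)$ queries.*
2. *$\pi_\varepsilon(f\le f^*+2\varepsilon)\ge\exp(-\mathrm{poly}(\log d,1/\varepsilon))$.*
3. *Algorithm 1 with $\pi_\varepsilon$ attains expected error $O(\varepsilon)$ with $\mathrm{poly}(\log d,1/\varepsilon)$ queries.*

**Example 2.** Suppose $f$ has a minimizer with $|x^*|\le B$, which holds in particular if $\|x^*\|_1\le B$. By (7) in the appendix, its $\varepsilon$-minimizers have $\pi_\varepsilon$-measure at least $\frac12\exp(-B^2\log(4d)/\varepsilon^2)$. Thus $\mathrm{poly}(B,\log d,1/\varepsilon)$ queries suffice under weak sparsity, with no condition on the Hessian. We do not claim that the exponents in this example are optimal.

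## 6 CONCLUDING REMARKS

For convex objectives, the cost of matching random search is polylogarithmic in the cost of random search and in the dimension. This holds for all log-concave sampling distributions. On the cube it accounts, up to polynomial factors, for every sign-invariant assumption that removes the dimension. Two questions remain open.

1. Theorem 1(b) shows that the affine hull can need dimension $m^2$ when the marginals have exponential tails. Can an adaptive method match the guarantees of dimension $\widetilde O(m)$ for every log-concave distribution? Our upper and lower bounds on queries agree only up to a power of $m$ and logarithmic factors.
2. Remark 3 shows that Algorithm 1 cannot dispense with $\log d$. Does some other algorithm need only $\mathrm{poly}(m,\log(1/\varepsilon))$ exact evaluations in every dimension?

## References

[1] Y. Wang, S. S. Du, S. Balakrishnan, A. Singh. Stochastic zeroth-order optimization in high dimensions. AISTATS, 2018.

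[2] A. Agarwal, D. Foster, D. Hsu, S. Kakade, A. Rakhlin. Stochastic convex optimization with bandit feedback. *SIAM J. Optim.*, 2013.

[3] S. Bubeck, Y. T. Lee, R. Eldan. Kernel-based methods for bandit convex optimization. STOC, 2017.

[4] H. Fokkema, D. van der Hoeven, T. Lattimore, J. Mayo. Online Newton method for bandit convex optimisation. COLT, 2024.

[5] A. Bakhtiari, K. Jamieson, T. Lattimore, L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.

[6] O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. COLT, 2013.

[7] N. Rajaraman, Y. Han. The price of hidden curvature: improved lower bounds for bandit convex optimization. arXiv:2607.18652, 2026.

[8] V. Protasov. Algorithms for approximate calculation of the minimum of a convex function from its values. *Math. Notes*, 1996.

[9] Y. T. Lee, A. Sidford, S. Vempala. Efficient convex optimization with membership oracles. COLT, 2018.

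[10] H. Cai, D. McKenzie, W. Yin, Z. Zhang. Zeroth-order regularized optimization (ZORO). *SIAM J. Optim.*, 2022.

[11] P. Yue, L. Yang, C. Fang, Z. Lin. Zeroth-order optimization with weak dimension dependency. COLT, 2023.

[12] H. Tyagi, B. Gärtner. Continuum armed bandit problem of few variables in high dimensions. WAOA, 2013.

[13] Z. Wang, F. Hutter, M. Zoghi, D. Matheson, N. de Freitas. Bayesian optimization in a billion dimensions via random embeddings. *JAIR*, 2016.

[14] C. Cartis, E. Massart, A. Otemissov. Global optimization using random embeddings. *Math. Program.*, 2023.

[15] B. Larsen, S. Fort, N. Becker, S. Ganguli. How many degrees of freedom do we need to train deep networks: a loss landscape perspective. ICLR, 2022.

[16] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*, 1988.

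[17] N. Patel, R. Smith, Z. Zabinsky. Pure adaptive search in Monte Carlo optimization. *Math. Program.*, 1989.

[18] D. Bertsimas, S. Vempala. Solving convex programs by random walks. *J. ACM*, 2004.

[19] K. Chaudhuri, Y. Freund, D. Hsu. A parameter-free hedging algorithm. NeurIPS, 2009.

[20] B. Klartag, J. Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geom. Funct. Anal.*, 2025.

[21] R. Eldan, J. Lehec. Bounding the norm of a log-concave vector via thin-shell estimates. *Geometric Aspects of Functional Analysis*, 2014.

[22] B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, 2023.

[23] P. Bizeul, B. Klartag. Distances between non-symmetric convex bodies: optimal bounds up to polylog factors. arXiv preprint, 2025.

[24] D. Gross. Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inf. Theory*, 2011.

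[25] S. Brazitikos, A. Giannopoulos, P. Valettas, B.-H. Vritsiou. *Geometry of Isotropic Convex Bodies*. AMS, 2014.

[26] G. Paouris. Concentration of mass on convex bodies. *Geom. Funct. Anal.*, 2006.

## APPENDIX: PROOFS

Facts 1 through 4 are cited results, stated at the end of the appendix. We also use that log-concavity is preserved by projections, independent sums, and conditioning on convex sets. Write $D=D_\pi(m)$. Theorems 1 and 3 and Eq. (2) are affinely invariant, so in their proofs we take $\pi$ isotropic.

### Proof of Eq. (2)

The upper bound follows from Fact 1. For the lower bound, first let $m\le d$. Take $G$ independent of $X\sim\pi$. Conditioning on $X$ and then on $G$ gives
$$c\sqrt{md}\le\|G_1\|_{L_m}\,\big\||X|\big\|_{L_m}=\|\langle X,G\rangle\|_{L_m}\le\sqrt D\,\big\||G|\big\|_{L_m}\le C\sqrt{Dd}.$$
The case $m>d$ follows because $D_\pi(m)$ is nondecreasing in $m$. ∎

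### Proof of Lemma 1

Let $Y$ have the law of $X\sim\pi$ conditioned on $A$. Denote its mean by $z$ and its covariance by $\Sigma$. Then $Y$ is log-concave, $z\in A$, and $\Sigma$ is invertible.

*The mean.* The density of $Y$ is at most $e^m$ times that of $X$. Hence, for every unit vector $\theta$,
$$\langle z,\theta\rangle\le\|\langle Y,\theta\rangle\|_{L_m}\le e\|\langle X,\theta\rangle\|_{L_m}\le e\sqrt D.$$

*The thin directions.* Let $r$ be the constant in Fact 2. Let $U_0$ be the span of the eigenvectors of $\Sigma$ with eigenvalue below $r^2$. Denote its dimension by $k_0$ and its orthogonal projection by $P_0$.

If $k_0\ge1$, Markov's inequality gives $|P_0(Y-z)|\le2r\sqrt{k_0}$ with probability at least $3/4$. The vector $P_0X$ is isotropic and log-concave on $U_0$, so Fact 2 yields
$$\tfrac34e^{-m}\le\Pr\big(|P_0X-P_0z|\le2r\sqrt{k_0}\big)\le e^{-k_0}.$$
Thus $k_0\le m+1$. Put $U=U_0+\operatorname{span}(z)$. If this space is $\{0\}$, let $U$ be any line.

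*The remaining directions.* Let
$$g(v)=\inf\{t>0:z+v/t\in A\}.$$
This function is finite, convex and positively homogeneous, and $A-z=\{g<1\}$. Apply Fact 3 to $g\circ\Sigma^{1/2}$ and the isotropic vector $\Sigma^{-1/2}(Y-z)$. We obtain
$$\mathbb Eg(\Sigma^{1/2}G)\le C\ell\,\mathbb Eg(Y-z)\le C\ell.$$

Let $P^\perp=I-P$. Since $U\supseteq U_0$, we have $\Sigma\succeq r^2P^\perp$. Therefore $\Sigma^{1/2}G$ has the law of $rP^\perp G$ plus an independent centered Gaussian vector. Jensen's inequality gives $r\,\mathbb Eg(P^\perp G)\le C\ell$.

Define $N(x)=g(P^\perp x)+g(-P^\perp x)$. This is a seminorm that vanishes on $U$, and $\mathbb EN(G)\le C\ell$. If $Px=z$ and $N(x)<1$, then $g(x-z)=g(P^\perp x)<1$. Hence $x\in A$. ∎

### Proof of Theorem 1(a)

The boundary of a convex set is null, so we may replace $A$ by its interior. Take $U,P,z,N$ from Lemma 1. Let $k=\dim U$, and let $v_1,\ldots,v_k$ be an orthonormal basis of $U$. By Facts 1 and 3, every isotropic log-concave $Z$ in $\mathbb R^d$ satisfies
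$$\|N(Z)\|_{L_2}\le C\,\mathbb EN(Z)\le C\ell^2.\tag{4}$$

We begin with the effect of a single batch of samples.

**Lemma 2.** *Let $b\le d$, and let $W_1,\ldots,W_b$ be independent copies of a symmetric isotropic log-concave vector. Put $M=b^{-1}\sum_jW_jW_j^\top$. For every fixed $u\in U$,*
$$\mathbb E|PMu-u|^2\le\frac{Ck}b|u|^2,\qquad \mathbb EN(Mu)\le\frac{C\ell^3}{\sqrt b}|u|.$$

*Proof.* Let $\alpha_j=\langle W_j,u\rangle$. Then $Mu$ is the average of the independent vectors $\alpha_jW_j$, each with mean $u$. By Cauchy–Schwarz and Fact 1,
$$\mathbb E|PMu-u|^2\le\frac1b\sum_{i=1}^k\mathbb E\big[\alpha_1^2\langle W_1,v_i\rangle^2\big]\le\frac{Ck}b|u|^2.$$

For the second bound, note that $N(Mu)=N(Mu-u)$ because $N(u)=0$. Let $\eta_j$ be independent random signs. We apply symmetrization, the contraction principle conditionally on the $W_j$, and Cauchy–Schwarz:
$$\begin{aligned}
\mathbb EN(Mu)&\le\frac2b\,\mathbb EN\Big(\sum_j\eta_j\alpha_jW_j\Big)\\
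&\le\frac2b\,\mathbb E\Big[\max_j|\alpha_j|\;N\Big(\sum_j\eta_jW_j\Big)\Big]\\
&\le\frac2b\,\Big\|\max_j|\alpha_j|\Big\|_{L_2}\Big\|N\Big(\sum_j\eta_jW_j\Big)\Big\|_{L_2}.
\end{aligned}$$
With $q=2+\log b$, Fact 1 bounds the first norm by $b^{1/q}\|\alpha_1\|_{L_q}\le C\ell|u|$. By symmetry of the $W_j$, the vector $b^{-1/2}\sum_j\eta_jW_j$ is isotropic and log-concave. So (4) bounds the second norm by $C\ell^2\sqrt b$. ∎

*Batches.* Set $b=\lceil C_1D\ell^6\rceil$, with $C_1$ a large universal constant. If $b>d$, then $b$ samples affinely span $\mathbb R^d$ almost surely, and the claim holds. So assume $b\le d$. By (2), this forces $m\le d$ and $k\le CD$. For large $C_1$, the factor $Ck/b$ in Lemma 2 is therefore at most $1/4$.

Let $J=\lceil\log_4(16k^3)\rceil$, so that $J\le C\ell$. We use $(2J+1)b$ samples. Let $\bar X$ be the average of the first $b$. Arrange the others in pairs, and turn each pair $X,X'$ into $W=(X-X')/\sqrt2$. These vectors are symmetric, isotropic and log-concave. Divide them into $J$ batches, with matrices $M_1,\ldots,M_J$ as in Lemma 2. Adding any linear combination of the vectors $W$ to $\bar X$ gives a point of the affine hull.

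*Successive corrections.* Define linear maps $R_j:U\to U$ and $L:U\to\mathbb R^d$ by
$$R_0=I_U,\qquad R_j=(I_U-PM_j)R_{j-1},\qquad L=\sum_{j=1}^JM_jR_{j-1}.$$
The range of $L$ lies in the span of the vectors $W$, and telescoping gives $PL=I_U-R_J$. The matrix $M_j$ is independent of $R_{j-1}$. For fixed $u\in U$, Lemma 2 therefore gives $\mathbb E|R_ju|^2\le4^{-j}|u|^2$ and
$$\mathbb EN(Lu)\le\frac{C\ell^3}{\sqrt b}\sum_{j=1}^J2^{1-j}|u|\le\frac{C\ell^3}{\sqrt b}|u|.\tag{5}$$
In particular, the squared Frobenius norm of $R_J$ has mean at most $k4^{-J}\le1/(16k^2)$. By Markov's inequality, with probability at least $3/4$,
$$\|R_J\|_{\mathrm{op}}\le\frac1{2k}.\tag{6}$$

*Solving the equations exactly.* Put $u_0=z-P\bar X$. This vector is independent of $L$, and
$$\mathbb E|u_0|\le e\sqrt D+\sqrt{k/b}\le C\sqrt D.$$
On the event (6), the Neumann series gives $(I_U-R_J)^{-1}u_0=u_0+w$ with $|w|\le|u_0|/k$. The point
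$$x=\bar X+L(u_0+w)$$
lies in the affine hull and satisfies $Px=P\bar X+u_0=z$.

Expanding $w$ in the basis $v_1,\ldots,v_k$ shows that $N(x)\le\Xi$, where
$$\Xi=N(\bar X)+N(Lu_0)+\frac{|u_0|}k\sum_{i=1}^kN(Lv_i).$$
The variable $\Xi$ is defined whether or not (6) holds. Apply (4) to $\sqrt b\,\bar X$, and apply (5) conditionally on $\bar X$. This gives
$$\mathbb E\,\Xi\le C\ell^3\sqrt{D/b}\le\tfrac14$$
for large $C_1$. Hence (6) and $\Xi<1$ hold together with probability at least $1/2$. In that case $x\in A$ by Lemma 1.

One attempt uses at most $CD\ell^7$ samples. Making $\lceil\log_2(1/\delta)\rceil$ independent attempts completes the proof. ∎

### Proof of Theorem 1(b)

Choose a unit vector $\theta$ for which $Z=\langle X,\theta\rangle$ has $\|Z\|_{L_m}=\sqrt D$. Put $q=c_1m$ for a small universal $c_1$. For $m$ large enough, $q\ge2$. The Paley–Zygmund inequality and Fact 1 give
$$\Pr\big(|Z|\ge\tfrac12\|Z\|_{L_q}\big)\ge(1-2^{-q})^2\left(\frac{\|Z\|_{L_q}}{\|Z\|_{L_{2q}}}\right)^{2q}\ge e^{-Cq}\ge4e^{-m}.$$
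Fact 1 also gives $\|Z\|_{L_q}\ge2c_2\sqrt D$ for a universal $c_2>0$. After replacing $\theta$ by $-\theta$ if necessary, we have $\Pr(Z\ge c_2\sqrt D)\ge2e^{-m}$.

Since $m\le\sqrt d$, Fact 4 shows that the convex set
$$A=\{x:\langle x,\theta\rangle\ge c_2\sqrt D,\ |x|\le C_2\sqrt d\}$$
has measure at least $e^{-m}$ for a universal $C_2$.

Let $n\le cD$. By (2), we may assume $n\le d/2$. Let $\Pi_j$ be the orthogonal projection onto $\operatorname{span}(X_1,\ldots,X_j)$, with $\Pi_0=0$. Gram–Schmidt orthogonalization gives
$$|\Pi_n\theta|^2=\sum_{j=1}^n\frac{\langle(I-\Pi_{j-1})\theta,X_j\rangle^2}{|(I-\Pi_{j-1})X_j|^2}.$$
Each numerator has mean at most one, so their sum is at most $4n$ with probability at least $3/4$. Apply Fact 2 conditionally on the earlier samples. All denominators then exceed $2r^2d$, except with probability $ne^{-d/2}\le1/4$.

Thus $|\Pi_n\theta|^2\le Cn/d$ with probability at least $1/2$. On this event, every $x$ in the span with $|x|\le C_2\sqrt d$ has $\langle x,\theta\rangle\le C\sqrt n$. This is below $c_2\sqrt D$ when $c$ is small. The span contains the affine hull, so the hull misses $A$. ∎

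### Proof of Theorem 2

The set $A=\{x\in\mathcal X:f(x)\le Q_m(f)\}$ is convex and has measure at least $e^{-m}$. By Theorem 1(a), $\min_Sf\le Q_m(f)$ with probability at least $1-\delta$.

Given the samples, $S$ is a known convex body in its affine hull, of dimension less than $n=\widetilde O(D)$. Applying (L1) gives (a). Applying (L2) gives the cumulative bound in (b), and convexity gives $R^{\mathsf S}_m\le R^{\mathsf C}_m$.

For (c), define $A$ using $T^{-1}\sum_tf_t$. This function is convex and does not depend on the samples, so the same argument applies. ∎

### Proof of Corollary 1

Let $h(t)=-\log\pi(f\le t)$. Since $f$ is convex and $\pi$ is log-concave, the Prékopa–Leindler inequality shows that $h$ is convex.

For $X\sim\pi$ and $0<u\le1$, we have $\Pr(e^{-h(f(X))}\le u)\le u$. Hence $\mathbb E_\pi e^{h(f)/2}\le2$. Jensen's inequality and the variational formula for relative entropy give
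$$h(\mathbb E_\rho f)\le\mathbb E_\rho h(f)\le2\,\mathrm{KL}(\rho\,\|\,\pi)+2\log2.$$
Therefore $Q_m(f)\le\mathbb E_\rho f$ for $m=2\,\mathrm{KL}(\rho\,\|\,\pi)+2$.

If $T\le C\ell$, the claim is trivial. Otherwise, run Algorithm 1 with $n=2,4,8,\ldots$, up to the first power of two above $d$. Divide half of the budget equally among these $O(\ell)$ runs. Use the other half to evaluate their outputs equally often, and return the one with the smallest sample mean. With probability at least $1-\delta$, this selection loses $\widetilde O(T^{-1/2})$.

Fix $\rho$ within $1/T$ of the infimum, with $m$ as above. One of the runs has $n=\widetilde O(D_\pi(m))$ and either satisfies (3) or has $S=\mathcal X$. The proof of Theorem 2(b) applies to that run, and (2) gives the result. ∎

### Proof of Theorem 3

Let $r$ be the constant in Fact 2. Choose $k=\lfloor cm\rfloor$ so that $6\le k\le d$ and $(1+16/r)^ke^{-m}\le1/16$. Let $P$ now denote projection onto the first $k$ coordinates. Draw $u$ from the law of $PX$, and set
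$$f_u(x)=\frac{\varepsilon}{r\sqrt k}\,|Px-u|.$$
If $\varepsilon\le r/\Delta$, these functions satisfy (A1).

The ball of radius $4\sqrt k$ contains $u$ with probability at least $15/16$. Partition it into at most $(1+16/r)^k$ cells of diameter at most $r\sqrt k$. The cells of probability below $e^{-m}$ have total probability at most $1/16$. So with probability at least $7/8$, the point $u$ lies in a cell of probability at least $e^{-m}$. In that case $Q_m(f_u)\le\varepsilon$.

It follows that $|Px_{T+1}-u|\le2r\sqrt k$ with probability at least $3/8$. For an output independent of $u$, Fact 2 bounds this probability by $e^{-k}$. Let $\mathcal H$ be the history of the algorithm, including its internal randomness. The data-processing inequality gives
$$I(u;\mathcal H)\ge\tfrac38k-\log2\ge k/4.$$

On the other hand, $|f_u-f_0|\le\varepsilon|u|/(r\sqrt k)$ everywhere, and $\mathbb E|u|^2=k$. Let $\mathbb P_u$ be the law of $\mathcal H$ under $f_u$. By the chain rule,
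$$I(u;\mathcal H)\le\mathbb E_u\,\mathrm{KL}(\mathbb P_u\,\|\,\mathbb P_0)\le\frac{T\varepsilon^2}{2r^2\sigma^2}.$$
Comparing the two bounds proves the theorem. ∎

### Proof of Theorem 4

We first show that, for every $z\in\mathcal X$,
$$\pi_\varepsilon\big(f\le f(z)+\varepsilon\big)\ge\tfrac12\exp\big(-|z|^2\log(4d)/\varepsilon^2\big).\tag{7}$$
The box $(1-\varepsilon)z+\varepsilon\mathcal X$ lies in $\mathcal X$. By convexity, $f\le f(z)+\varepsilon$ on it.

Let $\nu=\mathcal N(0,\tau^2I)$. A union bound over the coordinates gives $\nu(\varepsilon\mathcal X)\ge1/2$. For a symmetric set $E$ and any vector $v$,
$$\nu(v+E)=e^{-|v|^2/(2\tau^2)}\int_E\cosh\big(\langle x,v\rangle/\tau^2\big)\,d\nu(x)\ge e^{-|v|^2/(2\tau^2)}\nu(E).$$
Take $E=\varepsilon\mathcal X$ and $v=(1-\varepsilon)z$. Conditioning on $\mathcal X$ only increases the measure of the box, which proves (7).

Now draw $s$ uniformly from $\{\pm1\}^d$ and run the given algorithm on $f^s$. Let $\mathcal H$ be its history and $\hat x$ its output. Define $z\in\mathcal X$ by $z_j=\mathbb E[s_j\hat x_j]$. Jensen's inequality gives
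$$f(z)\le\mathbb Ef^s(\hat x)\le f^*+\varepsilon.$$
Since $|\hat x_j|\le1$, Cauchy–Schwarz and Pinsker's inequality give
$$z_j^2\le\mathbb E\big[(\mathbb E[s_j\mid\mathcal H])^2\big]\le2I(s_j;\mathcal H).$$
The signs are independent, so $\sum_jI(s_j;\mathcal H)\le I(s;\mathcal H)$.

Each query passes a value in $[0,1]$ through a Gaussian channel. It therefore adds at most $\frac12\log(1+\sigma^{-2})$ to the mutual information. Hence $|z|^2\le T\log(1+\sigma^{-2})$. Substituting this into (7) finishes the proof. ∎

### Proof of Corollary 2

Theorem 4 shows that statement 1 implies statement 2, after adjusting the target accuracy by a constant factor. Under statement 2, apply Theorem 2(b) with $\pi_\varepsilon$ and $\delta=\varepsilon$. By (2), $\mathrm{poly}(\log d,1/\varepsilon)$ queries give error at most $3\varepsilon$ with probability at least $1-2\varepsilon$. The expected error is then at most $5\varepsilon$, which is statement 3. Statement 3 is a special case of statement 1. ∎

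### Additional inequalities

In the following, $Z$ is an isotropic log-concave vector in $\mathbb R^k$, and $G$ is a standard Gaussian vector in $\mathbb R^k$.

**Fact 1** (Borell's moment inequality; see [25, Chapter 2]). *For every seminorm $N$ and $1\le q\le q'$,*
$$\|N(Z)\|_{L_{q'}}\le C\,\frac{q'}q\,\|N(Z)\|_{L_q}.$$

**Fact 2** (Slicing theorem [20]; see [25] for its equivalent form for densities). *The density of $Z$ is bounded by $C^k$. Consequently, there is a universal $r>0$ such that, for every $y\in\mathbb R^k$,*
$$\Pr\big(|Z-y|\le2r\sqrt k\big)\le e^{-k}.$$

The consequence holds because a ball of radius $t\sqrt k$ has volume at most $(t\sqrt{2\pi e})^k$.

**Fact 3** (Gaussian comparison). *For every convex, positively homogeneous function $g:\mathbb R^k\to[0,\infty)$,*
$$\frac{\mathbb Eg(G)}{C\log(2k)}\le\mathbb Eg(Z)\le C\log(2k)\,\mathbb Eg(G).$$

The upper bound is due to Eldan and Lehec [21] and the lower bound to Bizeul and Klartag [23], each combined with Klartag's isoperimetric estimate [22]. We use the upper bound only for seminorms. Functions that vanish away from the origin are covered by adding $t|\cdot|$ and letting $t\downarrow0$.

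**Fact 4** (Paouris [26]). $\Pr\big(|Z|\ge C\sqrt k\big)\le e^{-\sqrt k}$.
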